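# A Short Proof of Convergence and Linear Convergence for the Latafat–Patrinos Primal-Dual Framework

Claude

*Autonomous unpublished manuscript*

**Abstract** Latafat and Patrinos showed that a two-parameter family of primal-dual algorithms for finite-dimensional convex problems converges when a saddle point exists and the stepsizes satisfy one matrix inequality. They also showed that the rate is linear if the costs are piecewise linear-quadratic or satisfy one of three growth conditions. We give a short proof of these results under the same hypotheses. The metric in which the iterates are Fejér monotone comes from one matrix product and an eigenvalue bound. The rate comes from comparing the iterates with their own limit. This merges the three growth conditions into one weaker condition and reduces the piecewise linear-quadratic case to compactness of a sphere. Metric subregularity of the optimality system, Hoffman's bound and Robinson's theorem are not needed.

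## 1 Introduction

This paper concerns the convex problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)+g(x)+(h\,\square\,l)(Lx),\tag{1}$$

in which $L$ is linear, $f$ and the conjugate $l^*$ have Lipschitz gradients, and $g,h$ are accessed through proximal mappings. Latafat and Patrinos [10] proposed a family of algorithms for (1) that contains those of Chambolle and Pock [3], Condat [4] and Vũ [18]. Their main result is that every member converges under a common stepsize condition [10, Thm. 4.1], and does so linearly under any of four regularity assumptions [10, Cor. 4.6]. We prove both statements.

The original proof embeds the algorithm in the abstract splitting AFBA of [9], with a metric assembled from auxiliary block matrices. It then shows, case by case, that the optimality operator is metrically subregular, and imports the rate from [9, Thm. 3.3]. In the piecewise linear-quadratic (PLQ) case, subregularity is Robinson's theorem [13], which rests on Hoffman's error bound.

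Later general frameworks leave these verifications in place. Giselsson's [7] contains AFBA, but takes the positive definite metric as given and assumes subregularity for the rate. The prediction-correction analysis of He and Yuan [8] also assumes the metric. Van Treek et al. [17] treat piecewise linear iterations through Hoffman constants. Ding, Lu and Yang [5] obtain rates from growth that is uniform over nearby solutions, and Melcher et al. [12] from a two-sided growth condition centered at the projection onto the solution set.

Our proof is simpler in three places.

- **The metric.** It is defined as $S=NG^{-1}$, where $N$ and $G$ are read off from the algorithm. Its positivity follows, for all parameters at once, by averaging the two diagonal blocks of the stepsize condition. No block inverse or Schur complement is computed.
- **The growth conditions.** We use them only at the limit of the iterates. One subgradient inequality then replaces the three arguments of [10, Lem. 4.3].
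- **The PLQ case.** We rescale the iterates to a small sphere about their limit. This replaces polyhedral error bounds.

The argument also gives slightly more: a weaker growth hypothesis, and Q-linear convergence of the iterates themselves in the norm of $S$. The rate may depend on the limit, and in the PLQ case it is not explicit.

Several ingredients are known. The Fejér computation in Theorem 3.3 is the usual one [8, 9, 10], and Lemma 3.2 ends with Stein's classical argument [16]. Estimate (9) is due to Bauschke and Borwein [2, Thm. 2.16]. Lins [11] exploits the local structure of a nonexpansive piecewise affine map at a fixed point to prove linear convergence; Lemma 4.5 is a version of that idea for Fejér monotone sequences.

Section 2 states the algorithm and its assumptions, Section 3 proves convergence, and Section 4 proves the linear rate.

### Notation and Background

For a symmetric matrix $V\succeq0$ we write $\|z\|_V^2=\langle z,Vz\rangle$. Distances to a set in $\|\cdot\|$ and $\|\cdot\|_V$ are denoted by $d$ and $d_V$, and $\square$ is infimal convolution. For nonnegative sequences, $\alpha_k=O(\gamma_k)$ means that $\alpha_k\le\kappa\gamma_k$ for some $\kappa$ and all large $k$.

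Let $\psi$ be proper, closed and convex. Then $\partial\psi$ is monotone and $\partial\psi^*=(\partial\psi)^{-1}$. For $V\succ0$, the map $\operatorname{prox}^V_\psi=(I+V^{-1}\partial\psi)^{-1}$ is everywhere defined, single-valued and continuous. The function $\psi$ is *PLQ* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. The graph of $\partial\psi$ is then a finite union of polyhedra [15, Prop. 12.30].

These facts, the descent lemma and Fenchel duality are all that the proof takes from the literature.

## 2 The Primal-Dual Framework

Assumptions I and II below are those of [10].

**Assumption I.**

*(i) The functions $g$ on $\mathbb R^n$ and $h,l$ on $\mathbb R^r$ are proper, closed and convex, and $L\in\mathbb R^{r\times n}$.*

*(ii) The functions $f$ and $l^*$ are finite, convex and differentiable. For some $Q,R\succ0$ and $\beta_f,\beta_l\ge0$, and all arguments,*

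$$\|\nabla f(x)-\nabla f(x')\|_{Q^{-1}}\le\beta_f\|x-x'\|_Q,\qquad \|\nabla l^*(u)-\nabla l^*(u')\|_{R^{-1}}\le\beta_l\|u-u'\|_R.$$

*(iii) Problem (1) has a nonempty solution set $X^\star$, and $Lx\in\operatorname{ri\,dom}h+\operatorname{ri\,dom}l$ for some $x\in\operatorname{ri\,dom}g$.*

For $z=(x,u)$, the optimality operator is $T=A+M+C$, where

$$Az=\partial g(x)\times\partial h^*(u),\qquad Mz=(L^\top u,-Lx),\qquad Cz=(\nabla f(x),\nabla l^*(u)).\tag{2}$$

Let $U^\star$ be the set of minimizers of the dual cost $(f+g)^*(-L^\top u)+h^*(u)+l^*(u)$. Under Assumption I, Fenchel duality [14, Thm. 16.4, Cor. 31.2.1, Thm. 31.3] shows that

$$Z:=\{z: 0\in Tz\}=X^\star\times U^\star$$

is nonempty, closed and convex.

**Algorithm 1.** Given $z^0=(x^0,u^0)$, repeat for $k=0,1,\dots$

$$\begin{aligned}
\bar x^k&=\operatorname{prox}_g^{\Gamma^{-1}}\big(x^k-\Gamma L^\top u^k-\Gamma\nabla f(x^k)\big),&\tilde x^k&=\bar x^k-x^k,\\
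\bar u^k&=\operatorname{prox}_{h^*}^{\Sigma^{-1}}\big(u^k+\Sigma L(x^k+\theta\tilde x^k)-\Sigma\nabla l^*(u^k)\big),&\tilde u^k&=\bar u^k-u^k,\\
x^{k+1}&=x^k+\lambda\big(\tilde x^k-\mu(2-\theta)\Gamma L^\top\tilde u^k\big),\\
u^{k+1}&=u^k+\lambda\big(\tilde u^k+(1-\mu)(2-\theta)\Sigma L\tilde x^k\big).
\end{aligned}$$

The last two lines are written with the increments $\tilde x^k,\tilde u^k$, as the derivation in [10, Sec. 4] requires. Abbreviate

$$a=(1-\mu)(1-\theta)(2-\theta),\qquad b=\mu(2-\theta),\qquad \nu=\mu-(1-\mu)(1-\theta).$$

**Assumption II** (Convergence condition). *The parameters satisfy $\theta\ge0$, $\mu\in[0,1]$, $\lambda\in(0,2)$, $\Gamma\succ0$, $\Sigma\succ0$, and*

$$W:=\begin{pmatrix}(2-\lambda)\Gamma^{-1}-\lambda aL^\top\Sigma L-\frac{\beta_f}{2}Q&(\lambda\nu-\theta)L^\top\\ (\lambda\nu-\theta)L&(2-\lambda)\Sigma^{-1}-\lambda bL\Gamma L^\top-\frac{\beta_l}{2}R\end{pmatrix}\succ0.\tag{3}$$

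This is condition (9) of [10] multiplied by $\lambda$.

Set $B=\operatorname{blkdiag}(\beta_fQ,\beta_lR)$ and

$$N=\begin{pmatrix}\Gamma^{-1}&-L^\top\\(1-\theta)L&\Sigma^{-1}\end{pmatrix},\qquad J=(2-\theta)\begin{pmatrix}0&-\mu\Gamma L^\top\\(1-\mu)\Sigma L&0\end{pmatrix},\qquad G=\lambda(I+J).$$

By the definition of the proximal mapping, Algorithm 1 reads

$$-N\tilde z^k-Cz^k\in(A+M)\bar z^k,\qquad z^{k+1}=z^k+G\tilde z^k,\tag{4}$$

where $\bar z^k=(\bar x^k,\bar u^k)$ and $\tilde z^k=\bar z^k-z^k$. Let $\Delta$ be the map $z^k\mapsto\tilde z^k$ defined by the first two lines of the algorithm. It is continuous, and the inclusion in (4) shows that

$$\Delta(z)=0\ \Longrightarrow\ z\in Z.\tag{5}$$

Finally, multiplying out gives

$$G^\top N=\lambda\begin{pmatrix}\Gamma^{-1}+aL^\top\Sigma L&-\nu L^\top\\-\nu L&\Sigma^{-1}+bL\Gamma L^\top\end{pmatrix},\qquad N+N^\top-G^\top N=W+\tfrac12B.\tag{6}$$

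## 3 Convergence Analysis

Assumptions I and II are in force from now on. The first lemma is the three-point inequality of [10, Lem. 3.2] for gradients. The proof below needs no cocoercivity theorem and allows $B$ to be singular.

**Lemma 3.1** (Three-point inequality). *For all $y,z,\bar z$,*

$$\langle Cy-Cz,\bar z-y\rangle\le\tfrac14\|\bar z-z\|_B^2.\tag{7}$$

*Proof.* Let $\phi(x,u)=f(x)+l^*(u)$ and $w=(\bar z-z)/2$. Convexity and the descent lemma give

$$\begin{aligned}
\phi(y)+\langle Cy,z+w-y\rangle&\le\phi(z+w)\le\phi(z)+\langle Cz,w\rangle+\tfrac12\|w\|_B^2,\\
\phi(z)+\langle Cz,y-w-z\rangle&\le\phi(y-w)\le\phi(y)-\langle Cy,w\rangle+\tfrac12\|w\|_B^2.
\end{aligned}$$

Add the two lines. ∎

**Lemma 3.2** (The metric). *The matrix $G$ is invertible, and $S:=NG^{-1}$ is symmetric positive definite.*

*Proof.* Put $s=\|\Sigma^{1/2}L\Gamma^{1/2}\|^2$. The diagonal blocks of (3) give $\lambda as<2-\lambda$ and $\lambda bs<2-\lambda$. Averaging with weights $\mu$ and $1-\mu$ yields

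$$\lambda ms<2-\lambda,\qquad\text{where } m=\mu a+(1-\mu)b=\mu(1-\mu)(2-\theta)^2.$$

The matrix $J^2=-m\operatorname{blkdiag}(\Gamma L^\top\Sigma L,\Sigma L\Gamma L^\top)$ has its eigenvalues in $[-ms,0]$. Hence those of $J$ are purely imaginary, and those of $E:=I-G=(1-\lambda)I-\lambda J$ have squared modulus at most

$$(1-\lambda)^2+\lambda^2ms<(1-\lambda)^2+\lambda(2-\lambda)=1.$$

So $G$ is invertible and $E^j\to0$. By (6), $S=G^{-\top}(G^\top N)G^{-1}$ is symmetric and

$$S-E^\top SE=N+N^\top-G^\top N=W+\tfrac12B\succ0.$$

Telescoping gives $S=\sum_{j\ge0}(E^j)^\top(W+\frac12B)E^j\succ0$. ∎

The metric of [10, Sec. 4] also satisfies $SG=N$, with $N$ written there as $H+M^\top$. It is therefore the same matrix $S$.

**Theorem 3.3** (Convergence). *Under Assumptions I and II, the iterates of Algorithm 1 satisfy*

$$\|z^{k+1}-y\|_S^2\le\|z^k-y\|_S^2-\|\tilde z^k\|_W^2\qquad\text{for all }y\in Z,\tag{8}$$

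*and converge to a point $z^\star\in Z$.*

*Proof.* The operator $A+M$ is monotone and $-Cy\in(A+M)y$. So (4) and (7) give

$$\langle N\tilde z^k,\bar z^k-y\rangle\le\langle Cy-Cz^k,\bar z^k-y\rangle\le\tfrac14\|\tilde z^k\|_B^2.$$

Using $SG=N$, then $z^k=\bar z^k-\tilde z^k$, and then (6), we get

$$\begin{aligned}
\|z^{k+1}-y\|_S^2-\|z^k-y\|_S^2&=2\langle N\tilde z^k,z^k-y\rangle+\langle G\tilde z^k,N\tilde z^k\rangle\\
&\le\tfrac12\|\tilde z^k\|_B^2-2\langle N\tilde z^k,\tilde z^k\rangle+\langle G\tilde z^k,N\tilde z^k\rangle=-\|\tilde z^k\|_W^2.
\end{aligned}$$

Thus $(z^k)$ is bounded and $\Delta(z^k)=\tilde z^k\to0$. A cluster point $z^\star$ satisfies $\Delta(z^\star)=0$, so it lies in $Z$ by (5). The sequence $\|z^k-z^\star\|_S$ is then nonincreasing and has a subsequence tending to zero. ∎

## 4 Linear Convergence

Let $z^\star=(x^\star,u^\star)$ be the limit of the iterates. For $y\in Z$, inequality (8) gives $\|z^\star-y\|_S\le\|z^k-y\|_S$. By the triangle inequality,

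$$\|z^k-z^\star\|_S\le2\,d_S(z^k,Z).\tag{9}$$

So, up to a factor of two, the fixed point $z^\star$ can stand in for the projection of every iterate onto $Z$. We use this to prove

$$\|z^k-z^\star\|=O(\|\tilde z^k\|),\tag{10}$$

which turns (8) into a contraction.

### Quadratic Growth

Put $\Psi(z)=(f+g)(x)+(h^*+l^*)(u)$, so that $T=\partial\Psi+M$. Consider the condition that, for some $c>0$ and all $z$ near $z^\star$,

$$\Psi(z)-\Psi(z^\star)+\langle Mz^\star,z-z^\star\rangle\ge c\,d^2(z,Z).\tag{11}$$

The left side is the Lagrangian gap centered at $z^\star$.

**Lemma 4.1.** *If (11) holds at the limit $z^\star$, then (10) holds.*

*Proof.* Write $\rho_k=\|\tilde z^k\|$, $e_k=\|\bar z^k-z^\star\|$ and $\delta_k=d(\bar z^k,Z)$. By (9) and the triangle inequality, $e_k=O(\delta_k+\rho_k)$.

By (4), the vector $v^k=C\bar z^k-Cz^k-N\tilde z^k$ satisfies $v^k-M\bar z^k\in\partial\Psi(\bar z^k)$, and $\|v^k\|=O(\rho_k)$ because $C$ is Lipschitz. Since $\bar z^k\to z^\star$, condition (11) applies at $\bar z^k$ for large $k$. The subgradient inequality and skew-symmetry of $M$ then give

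$$c\,\delta_k^2\le\langle v^k-M(\bar z^k-z^\star),\bar z^k-z^\star\rangle=\langle v^k,\bar z^k-z^\star\rangle=O(\rho_ke_k).$$

Hence $e_k^2=O(\rho_ke_k+\rho_k^2)$, which forces $e_k=O(\rho_k)$. Finally, $\|z^k-z^\star\|\le e_k+\rho_k$. ∎

We next check that (11) covers the three conditions of [10, Lem. 4.3].

**Definition 4.2.** *Let $\psi$ be proper, closed and convex, and let $q^\star\in\partial\psi(p^\star)$. Each property below is required for some positive constant $c$ or $\kappa$.*

- *$\psi$ has **quadratic growth** at $p^\star$ for $q^\star$ relative to a set $X\ni p^\star$ if $\psi(p)\ge\psi(p^\star)+\langle q^\star,p-p^\star\rangle+c\,d^2(p,X)$ for $p$ near $p^\star$.*
- *$\psi$ is **locally strongly convex** at $p^\star$ if $\psi(p')\ge\psi(p)+\langle q,p'-p\rangle+c\|p'-p\|^2$ for $p,p'$ near $p^\star$ and $q\in\partial\psi(p)$.*
- *$\partial\psi$ is **strongly subregular** at $p^\star$ for $q^\star$ if $\|p-p^\star\|\le\kappa\|q-q^\star\|$ for $(p,q)$ in its graph near $(p^\star,q^\star)$.*

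**Lemma 4.3.** *Each of the following implies (11):*

*(a) $f+g$ has quadratic growth at $x^\star$ for $-L^\top u^\star$ relative to $X^\star$, and $h^*+l^*$ is locally strongly convex at $u^\star$;*

*(b) $f+g$ is locally strongly convex at $x^\star$, and $h^*+l^*$ has quadratic growth at $u^\star$ for $Lx^\star$ relative to $U^\star$;*

*(c) $\partial(f+g)$ is strongly subregular at $x^\star$ for $-L^\top u^\star$, and $\partial(h^*+l^*)$ is strongly subregular at $u^\star$ for $Lx^\star$.*

*Proof.* Since $Z=X^\star\times U^\star$, we obtain (11) by adding the growth inequalities of $f+g$ relative to $X^\star$ and of $h^*+l^*$ relative to $U^\star$. It therefore suffices that the last two properties in Definition 4.2 imply growth relative to $\{p^\star\}$, and hence relative to every $X\ni p^\star$. For local strong convexity, take $(p,q)=(p^\star,q^\star)$.

For strong subregularity the implication is known [1, Thm. 3.5]; we include a proximal argument in the spirit of [6]. Subtract a linear function so that $q^\star=0$, and let $p'=\operatorname{prox}^I_\psi(p)$. Then $p-p'\in\partial\psi(p')$, and $(p',p-p')\to(p^\star,0)$ as $p\to p^\star$. So for $p$ near $p^\star$ we have $\|p-p^\star\|\le(1+\kappa)\|p-p'\|$, and

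$$\psi(p)\ge\psi(p')+\|p-p'\|^2\ge\psi(p^\star)+(1+\kappa)^{-2}\|p-p^\star\|^2.\qquad∎$$

*Example 1.* Condition (11) covers more than these cases. Let $D$ be the closed unit disc in $\mathbb R^2$, and take $L=0$, $f=l^*=0$ and $g=h^*=d^2(\cdot,D)$. Then $Z=D\times D$, and (11) holds with $c=1$ at every solution. But $g$ is not PLQ, and (a)–(c) fail at the origin, where $g$ and $h^*$ are locally constant.

### Piecewise Linear-Quadratic Functions

Call a continuous map $P$ between Euclidean spaces *radial* if each point $p$ has an $\varepsilon>0$ such that

$$P(p+\tau w)-P(p)=\tau\big(P(p+w)-P(p)\big)\qquad\text{for }\|w\|\le\varepsilon,\ \tau\in[0,1].$$

**Lemma 4.4.** *If $f,g,h,l$ are PLQ, then $\Delta$ is radial.*

*Proof.* A continuous map $P$ whose graph is a finite union of polyhedra is radial. Indeed, the polyhedra are closed, so each point of the graph near $(p,P(p))$ shares one of them with $(p,P(p))$. The segment between the two points then lies in the graph.

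This applies to $\nabla f$, $\nabla l^*$ and the two proximal mappings in Algorithm 1, since their graphs are invertible linear images of those of $\partial f,\partial l,\partial g,\partial h$. The map $\Delta$ is built from these and linear maps by sums and compositions. Sums clearly preserve radiality. So do compositions, because by continuity the inner map sends short segments from $p$ affinely to short segments from its image. ∎

**Lemma 4.5.** *If $\Delta$ is radial, then (10) holds.*

*Proof.* As $\Delta(z^\star)=0$, there is $\varepsilon>0$ with $\Delta(z^\star+\tau w)=\tau\Delta(z^\star+w)$ for $\|w\|_S\le\varepsilon$ and $\tau\in[0,1]$. By (5) and continuity, there is $c>0$ with $\|\Delta(z^\star+w)\|\ge c$ on the compact set

$$K=\{w:\ \|w\|_S=\varepsilon,\ \ d_S(z^\star+w,Z)\ge\varepsilon/2\}.$$

For large $k$ with $z^k\ne z^\star$, write $z^k=z^\star+\tau w$ with $\|w\|_S=\varepsilon$ and $\tau\in(0,1]$. The function $d_S(\cdot,Z)$ is convex and vanishes at $z^\star$, so (9) gives

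$$\tau\varepsilon/2\le d_S(z^k,Z)\le\tau\,d_S(z^\star+w,Z).$$

Thus $w\in K$, and $\|\tilde z^k\|=\tau\|\Delta(z^\star+w)\|\ge c\tau=(c/\varepsilon)\|z^k-z^\star\|_S$. ∎

### The Rate

The following theorem contains [10, Cor. 4.6].

**Theorem 4.6** (Linear convergence). *Let Assumptions I and II hold, and let $z^\star$ be the limit of Algorithm 1. Suppose that either*

*(i) $f,g,h,l$ are PLQ, or*

*(ii) (11) holds at $z^\star$, as it does if every point of $Z$ satisfies at least one of (a)–(c) in Lemma 4.3.*

*Then there is $\sigma\in(0,1)$ such that, for all large $k$,*

$$\|z^{k+1}-z^\star\|_S\le\sigma\|z^k-z^\star\|_S,\qquad d_S(z^{k+1},Z)\le\sigma\,d_S(z^k,Z).$$

*In particular, $z^k\to z^\star$ R-linearly and $d_S(z^k,Z)\to0$ Q-linearly.*

*Proof.* The preceding lemmas give (10). So for some $\eta\in(0,1)$ and all large $k$,

$$\|\tilde z^k\|_W^2\ge\eta\|z^k-z^\star\|_S^2\ge\eta\,d_S^2(z^k,Z).$$

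In (8), take $y=z^\star$ for the first claim and the infimum over $y\in Z$ for the second. Both follow with $\sigma=\sqrt{1-\eta}$. ∎

**Remark 4.7** (The abstract splitting). The intermediate results [10, Thms. 3.4 and 3.6] were not used, but the same steps recover them, along the lines of [9, 10]. There $A$ is maximally monotone, $M$ is a monotone matrix and $Z\neq\emptyset$. The map $C$ satisfies $VC=C$ for a matrix $V$, and $\langle Cy-Cz,y-z\rangle\ge\|Cy-Cz\|^2_{U^{-1}}$ for some $U\succ0$. The iteration is

$$\bar z=(H+A)^{-1}(H-M-C)z,\qquad z^+=z+S^{-1}N\tilde z,\qquad N=H+M^\top,$$

where $S\succ0$ and $W:=H+H^\top-N^\top S^{-1}N-\frac12VUV^\top\succ0$ are assumed.

For $y\in Z$ put $e=z-y$ and $q=Cy-Cz$. Monotonicity of $M$, monotonicity of $A$, the hypotheses on $C$ and Young's inequality give, in this order,

$$\begin{aligned}
\langle N\tilde z,e\rangle+\langle H\tilde z,\tilde z\rangle&\le\langle H\tilde z+Me,e+\tilde z\rangle\le\langle q,e+\tilde z\rangle\\
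&\le\langle q,V^\top\tilde z\rangle-\|q\|_{U^{-1}}^2\le\tfrac14\|V^\top\tilde z\|_U^2.
\end{aligned}$$

Expanding $\|z^+-y\|_S^2$ yields (8). Since $H+H^\top\succ0$, the map $(H+A)^{-1}$ is continuous, and convergence follows as in Theorem 3.3.

Now suppose that $F=T$, or $F:z\mapsto z-z^+$, is metrically subregular at the limit, meaning that $d(z,Z)\le\kappa\,d(0,Fz)$ near it. Apply this bound to $(M-H)\tilde z^k+C\bar z^k-Cz^k\in T\bar z^k$, or to $z^k-z^{k+1}$, respectively. In both cases $d(z^k,Z)=O(\|\tilde z^k\|)$. By (9) this gives (10), and with it the conclusion of Theorem 4.6.
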